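# The optimal complexity exponent for unconstrained variational inequalities with a pseudomonotone gradient is 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, the randomized oracle complexity of unconstrained variational inequalities in an infinite dimensional Hilbert space when the mapping is a pseudomonotone, $L$-Lipschitz gradient $A=\nabla f$. A method evaluates $f$ and $A$ and must find a point with $\|Ax\|\le\varepsilon$. Let $K$ be either $L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap in $f$, or $LD/\varepsilon$, where $D$ bounds the initial distance to a solution. The main result is that every method, randomized or not, needs at least of order $K^{4/5}/\ln^5K$ evaluations in the worst case. Hence the rate $K^{1/2}$ of the monotone case does not survive the passage to pseudomonotonicity. The hard mappings are built on a Cantor-type set of function values. A randomized half-space projection method using $K^{4/5}(\ln K)^{O(1)}$ evaluations shows that the exponent is exact.

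**Keywords** Variational inequality problem · Pseudomonotone mapping · Pseudoconvex function · Oracle complexity · Lower bound

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:H\to H$. The *variational inequality problem* **(VI)** asks for

$$x^*\in C\quad\text{with}\quad\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.$$

For monotone Lipschitz mappings, the basic tools are the extragradient method of Korpelevich [12] and the subgradient extragradient method of Censor, Gibali and Reich [6]:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n),\tag{1}$$

where $T_n$ is a half-space containing $C$. Thong, Yang, Cho and Rassias [16] combined (1) with adaptive stepsizes and a Mann type step. They obtained strong convergence for pseudomonotone Lipschitz mappings under a weak lower semicontinuity condition on $\|A\cdot\|$.

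The theorem in [16] gives no rate, although the experiments there compare methods by iteration counts. Moreover, all the concrete mappings of that paper, namely

$$(\beta-\|x\|)x,\qquad \|x\|x,\qquad \max\{0,x\},\qquad (e^{-x^TQx}+\beta)(R^TRx+q),$$

are gradients or positive multiples of gradients. Monotone gradients admit methods much faster than (1). This leads to the following question:

*When the mapping is a gradient, how many more evaluations does pseudomonotonicity cost than monotonicity?*

We study it for $C=H$ and $A=\nabla f$, where $\|x_n-y_n\|/\lambda$ equals the residual $\|Ax_n\|$. Let $K=L\Delta/\varepsilon^2$ or $K=LD/\varepsilon$, as in the abstract.

For monotone $A$, about $K^{1/2}$ evaluations suffice to reach residual $\varepsilon$, and deterministic methods cannot do better [5,11,15]. With no monotonicity assumption, the complexity is of order $L\Delta/\varepsilon^2$ [4]. For pseudomonotone gradients, gradient descent gives $O(K)$; in the distance setting it is preceded by Nesterov's normalized method [14]. We know of no published lower bound beyond the monotone one.

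Acceleration is available under quasar-convexity [9]. Sharp bounds for monotone mappings without a potential are given in [18,19], and bounds polynomial in the dimension under the Minty condition are given in [1].

We prove that the optimal number $\mathcal N(K)$ of evaluations for randomized methods in infinite dimensions satisfies

$$cK^{4/5}(\ln K)^{-5}\le\mathcal N(K)\le K^{4/5}(\ln K)^{c'}$$

for large $K$, in both settings, with absolute constants $c,c'>0$. The lower bound is the main result.

Several tools are borrowed. Hiding a chain of coordinates by a rotation comes from [4,13,17], smoothing a hard instance by infimal convolution from [8], and convexification by an exponential from the theory of $r$-convex functions [2]. The algorithm uses normalized steps [14], acceleration with a bisection line search [9], and Haugazeau's idea of projecting a fixed point onto outer approximations (see [3]).

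Section 2 collects the auxiliary facts. Section 3 proves the lower bound and then analyzes the matching algorithm. Section 4 compares the result with known bounds, and Sect. 5 concludes.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball and $s_+=\max\{s,0\}$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only. If $\nabla f$ is $L$-Lipschitz, then

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{2}$$

**Definition 2.1**

(1) $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

(2) A *query* at $x$ returns $f(x)$ and $Ax=\nabla f(x)$. A *method* chooses each query as a measurable function of the earlier answers and a random seed. Its output counts as a query.

(3) An *$\varepsilon$-solution* is a point with $\|Ax\|\le\varepsilon$.

**Lemma 2.1** *If $A=\nabla f$ is continuous and pseudomonotone, then the sublevel sets of $f$ are convex and*

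$$\{z:f(z)\le f(y)\}\subset T_y:=\{z:\langle Ay,z-y\rangle\le0\}.$$

*Proof* Along any line, the derivative of $f$ stays nonnegative once it is nonnegative. Both assertions follow by integration. □

**Lemma 2.2** *If $\lambda>0$ and $v_{k+1}=P_{B(v_0,d)}(v_k-\lambda g_k)$, then for all $z\in B(v_0,d)$,*

$$\sum_{k<m}\langle g_k,v_k-z\rangle\le\frac{d^2}{2\lambda}+\frac\lambda2\sum_{k<m}\|g_k\|^2.$$

*Proof* Expand and sum the inequalities $\|v_{k+1}-z\|^2\le\|v_k-\lambda g_k-z\|^2$. □

**Lemma 2.3** *Let $f$ be differentiable. If near each point $e^{f/\rho}$ is convex for some $\rho>0$, then $\nabla f$ is pseudomonotone.*

*Proof* Convexity persists when $\rho$ decreases. By compactness, one $\rho$ makes $e^{f/\rho}$ convex on a given segment. Its derivative along the segment is nondecreasing and has the same sign as that of $f$. □

**Lemma 2.4** *Let $L>0$ and $g_0:\mathbb R^n\to\mathbb R$. Suppose that near each point, for some $\rho>0$, the function $e^{g_0/\rho}$ is convex and $g_0$ is $\frac12\sqrt{L\rho}$-Lipschitz. Then*

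$$g(x)=\min_y\{g_0(y)+\tfrac L2\|x-y\|^2\}$$

*has a strongly convex objective, with minimizer $y(x)$, and $\nabla g(x)=L(x-y(x))$ is $L$-Lipschitz. If $\rho$ is the number attached to $y(x)$, then $e^{2g/\rho}$ is convex near $x$.*

*Proof* For $y,y'$ in a small neighborhood, convexity of $e^{g_0/\rho}$ gives a vector $p=p(y)$ with $\|p\|^2\le L\rho/4$ and

$$g_0(y')-g_0(y)\ge\rho\ln\Big(1+\frac{\langle p,y'-y\rangle}{\rho}\Big)\ge\langle p,y'-y\rangle-\tfrac L4\|y'-y\|^2.$$

Here we used $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. Thus $g_0+\frac L4\|\cdot\|^2$ is locally convex, hence convex, and the objective is strongly convex.

The function $\frac L2\|\cdot\|^2-g$ is a supremum of affine functions. Also

$$g(x)+\tfrac L2\|x\|^2=\min_y\{g_0(y)+\tfrac L4\|y\|^2+L\|x-\tfrac y2\|^2\}$$

is convex. Hence $g$ has an $L$-Lipschitz gradient, which must equal $L(x-y(x))$. In particular, $y(\cdot)$ is continuous.

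Minimality gives $\|x-y(x)\|^2\le\rho/(4L)$. The function $e^{-L\|z\|^2/\rho}$ is concave for $\|z\|^2\le\rho/(2L)$. For $a,b>0$, the quotient $a^2/b$ is convex, increasing in $a$ and decreasing in $b$. Therefore

$$(x',y')\mapsto\big(e^{g_0(y')/\rho}\big)^2\big/e^{-L\|x'-y'\|^2/\rho}$$

is convex near $(x,y(x))$. Minimizing over $y'$ near $y(x)$ proves the last assertion. □

We also use Clarke's generalized gradient $\partial$, its sum, maximum and chain rules, and the following multiplier rule.

**Lemma 2.5** ([7, Theorem 6.1.1]) *Suppose $w$ minimizes $\phi_0$ subject to $\phi_i\le0$ for $1\le i\le m$, where all functions are locally Lipschitz on $\mathbb R^n$. Then $0\in\sum_{i=0}^m\nu_i\partial\phi_i(w)$ for some $\nu_i\ge0$, not all zero, which vanish for the slack constraints.*

## 3 Main results

Replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$ reduces the problem to $L=\varepsilon=1$ and leaves $K$ unchanged. We take the origin as the initial point and consider these conditions.

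**Condition 1** *$A=\nabla f$ is pseudomonotone and $1$-Lipschitz on $H$.*

**Condition 2** *$f(0)-\inf f\le K$.*

**Condition 3** *$f$ has a minimizer in $B(0,K)$.*

### 3.1 The lower bound

Fix an integer $h\ge1$ and put $M=10^{4h}$ and $\ell_k=10^{5k}$. Write each index $0\le j<M$ as $j=\sum_kd_k10^{4k}$ with $0\le d_k<10^4$, and define

$$t_j=10\sum_kd_k\ell_k,\qquad t_*=t_{M-1},\qquad\delta(t)=\min_j|t-t_j|.$$

A *node of height* $k\in\{0,\dots,h\}$ is a set $I$ of $10^{4k}$ consecutive indices starting at a multiple of $10^{4k}$. Put $\ell_I=\ell_k$, $\alpha_I=t_{\min I}$ and $\beta_I=t_{\max I}$. Summing geometric series gives

$$|I|=\ell_I^{4/5},\qquad\beta_I-\alpha_I<\ell_I,\qquad\alpha_I-t_j\ge9\ell_I\quad\text{for }j<\min I.\tag{3}$$

In particular, $t_*<\ell_h$. Furthermore, an interval of length $\lambda\ge\ell_k$ meets $[\alpha_I,\beta_I]$ for only

$$O\big((\lambda/\ell_k)^{4/5}\big)\text{ nodes }I\text{ of height }k.\tag{4}$$

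Indeed, it meets $O(1)$ nodes of the largest height $i\le h$ with $\ell_i\le\lambda$, and each contains $(\ell_i/\ell_k)^{4/5}$ nodes of height $k$.

Let $\sigma(v)=2+v-v^2$ for $v\le0$ and $\sigma(v)=3-(1+v)^{-1}$ for $v\ge0$. This function is increasing and $C^2$, and $|\sigma''(v)|\le2\sigma'(v)/(1+|v|)$. For $t\in\mathbb R$, $x\in\mathbb R^M$, a node $J$ and **every** index $j\le\max J$, define

$$b_{J,j}(t)=\ell_J^{9/10}\Big[\sigma\Big(\frac{t-\alpha_J}{\ell_J}\Big)-\frac{(j-\min J)_+}{|J|}\Big],\qquad
\varphi_J(t,x)=\ell_J^{-2/5}\max_{j\le\max J}\big(b_{J,j}(t)-x_j\big)_+.$$

For a node $I$, define

$$a_I(t)=-1+4\ell_I^{3/5}\frac{(t-\beta_I)_+}{\ell_I+(t-\beta_I)_+},\qquad
W_I(t,x)=\Big(\sum_{j\in I}(a_I(t)-x_j)_+^2\Big)^{1/2},$$

$$\lambda_I(t)=\min\{1+(t-\beta_I)_+,\ \ell_I^{2/3}+\delta(t)\},\qquad
\Omega_I(t)=\int_{\beta_I}^{\min\{t,\,\beta_I+10^6\ell_I\}}\lambda_I(s)^{-1/2}\,ds.$$

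Note that $\Omega_I(t)=t-\beta_I$ for $t\le\beta_I$. With a constant $\gamma\in(0,1]$ chosen below, put

$$F_I(t,x)=W_I(t,x)+\gamma\Big(\Omega_I(t)+\sum_{J:\ \ell_J\le\ell_I^{2/3}}\varphi_J(t,x)\Big)-\ell_I^{3/5}.\tag{5}$$

Each $F_I$ is locally Lipschitz, convex and coordinatewise nonincreasing in $x$, and nondecreasing in $t$. It tends to $-\infty$ as $t\to-\infty$. Call $(t,x)$ *admissible* if $t\le t_*$ and $F_I(t,x)\le0$ for all $I$. Let $t(x)$ be the largest $t$ for which $(t,x)$ is admissible.

The hard function will be a smoothing of $-t(x)$. The terms $W_I$ force $x_j$ to grow after level $t_j$. The other terms keep the level sets moving, which controls the size of the gradient.

At a given pair $(t,x)$, call a node

- *tight* if $F_I(t,x)=0$;
- *live* if $b_{J,j}(t)\ge x_j$ for some $j\le\max J$;
- *active* if that inequality is strict for some $j\le\max J$.

If $J$ is not live, then $\varphi_J$ vanishes near $(t,x)$.

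**Lemma 3.1** *There is an absolute $\gamma\in(0,1]$ such that every admissible pair has the following properties.*

(a) *$x_j\ge-2-(t_j-t)_+$, and $x_j\ge\ell_k^{3/5}$ whenever $t-t_j\ge4\ell_k$.*

(b) *There are $O(\ell_k^{2/5})$ live nodes $J$ of height $k$, and each has $\alpha_J-t\lesssim\ell_k^{11/10}$.*

(c) *If $I$ is tight, then $W_I\ge\frac12\ell_I^{3/5}+\gamma(\beta_I-t)_+$ and $t<\beta_I+10^6\ell_I$.*

(d) *There are $O(h^2)$ tight nodes.*

*Proof* Until $\gamma$ is fixed, no constant depends on it.

(a) The constraint of the node $\{j\}$ gives $-1-x_j\le1+(t_j-t)_+$. If $t-t_j\ge4\ell_k$, then $k<h$, and the node $I\ni j$ of height $k$ has $t-\beta_I\ge3\ell_k$. Hence

$$x_j\ge a_I(t)-\ell_k^{3/5}\ge2\ell_k^{3/5}-1\ge\ell_k^{3/5}.$$

In particular,

$$x_j\ge1\quad\text{and}\quad x_j\gtrsim(t-t_j)^{3/5}\qquad\text{if }t-t_j\ge4.\tag{6}$$

(b) Let $J$ be live, and put $\ell=\ell_J$ and $v=(t-\alpha_J)/\ell$. Every $j\le\max J$ has $t_j<\alpha_J+\ell$, so (a) gives

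$$x_j\ge-2-\ell(1-v)_+.\tag{7}$$

Some such $j$ has $x_j\le\ell^{9/10}\sigma(v)$. If $v<0$, then (7) yields $|v|\lesssim\ell^{1/10}$. If $v\ge5$, then (6) and $\sigma<3$ yield $v\lesssim\ell^{1/2}$. Now apply (4).

(c) By (7), a live node with $v\ge1$ has $\varphi_J\lesssim\ell^{1/2}$. At the same height there are $O(\ell^{1/10})$ live nodes with $v<1$, each with $\varphi_J\lesssim\ell^{7/10}$. Thus height $k$ contributes $O(\ell_k^{9/10})$ to the sum in (5), and that sum is $O(\ell_I^{3/5})$.

By (4), for $\lambda\ge1$ the part of $[\beta_I,\beta_I+10^6\ell_I]$ where $\delta\le\lambda$ has measure $O(\lambda(\ell_I/\lambda)^{4/5})$. Summing over $\lambda=2^i\ell_I^{2/3}$, $i\ge0$, gives

$$\Omega_I(t)+(\beta_I-t)_+\lesssim\ell_I^{1/2}+\sum_\lambda\ell_I^{4/5}\lambda^{-3/10}\lesssim\ell_I^{3/5}.$$

A sufficiently small absolute $\gamma$ now gives the bound on $W_I$. If $t\ge\beta_I+10^6\ell_I$, then (a) gives $x_j\ge1000\,\ell_I^{3/5}$ on $I$. In that case $W_I=0$, so $I$ is not tight.

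(d) Fix a height $k$. By (c) and (4), only $O(1)$ tight nodes have $\beta_I\le t+\ell_k$. Group the others by the integer $i\ge k$ with $\ell_i<\beta_I-t\le\ell_{i+1}$. Since $0\le\beta_I<\ell_h$, there are $O(h)$ nonempty groups.

A group lies in $O(1)$ nodes $I'$ of height $\min\{i,h\}$. Here $a_I(t)=a_{I'}(t)=-1$, so its members inside $I'$ satisfy

$$\sum W_I^2\le W_{I'}^2\le(\ell_{I'}^{3/5}+\beta_{I'}-t)^2\lesssim\ell_i^2.$$

Each member has $W_I\ge\gamma\ell_i$. Hence each group has $O(1)$ members. □

For an admissible pair, let $\tau$ be the least $\ell_J$ among the active nodes with $|t-\alpha_J|\le3\ell_J$. If there is no such node, put $\tau=\ell_h$. Thus $1\le\tau\le\ell_h$. This one scale controls all tight constraints.

**Lemma 3.2** *Let $(t,x)$ be admissible.*

(a) *Every live node $J$ has $\ell_J+|t-\alpha_J|\gtrsim\tau$.*

(b) *If $I$ is tight, then near $(t,x)$ the function $F_I$ is $O(h)$-Lipschitz, and its difference quotients in the first variable are $\gtrsim\tau^{-1/2}$.*

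(c) *There is an absolute $c_0>0$ such that, for $\rho=c_0\tau$ and every tight $I$, the function $(u,x')\mapsto F_I(-\rho\ln u,x')$ is convex near $(e^{-t/\rho},x)$.*

*Proof* (a) The definition of $\sigma$ gives

$$q^{9/10}\big(\sigma(v/q)-1\big)>\sigma(v)\qquad\text{for all }v\in\mathbb R,\ q\ge10^5.$$

If $J\subsetneq J'$, then $\alpha_{J'}\le\alpha_J$, and so $b_{J',j}>b_{J,j}$ for all $j\le\max J$. Hence every node strictly containing a live node is active.

We may assume $\ell_J+|t-\alpha_J|<\ell_h$. The smallest $J'\supsetneq J$ with $\ell_{J'}\ge|t-\alpha_J|$ is active and has $|t-\alpha_{J'}|\le2\ell_{J'}$. Therefore $\tau\le\ell_{J'}\lesssim\ell_J+|t-\alpha_J|$.

(b) Since $|I|^{1/2}a_I'\le4$, both $W_I$ and $\Omega_I$ are $O(1)$-Lipschitz. By Lemma 3.1(b), each live $\varphi_J$ is locally $O(\ell_J^{-2/5})$-Lipschitz. Each height therefore contributes $O(1)$ to the Lipschitz constant.

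For the lower bound, distinguish three cases.

- If $\tau=\ell_h$, then $\lambda_I(t)\le2\tau$, and $\Omega_I$ supplies the rate.
- If $J$ realizes $\tau$ and $\ell_J>\ell_I^{2/3}$, then $\lambda_I(t)\le\ell_I^{2/3}+\delta(t)\le4\tau$, with the same conclusion.
- If $J$ realizes $\tau$ and $\ell_J\le\ell_I^{2/3}$, then $\varphi_J$ occurs in (5). Its derivative in $t$ is $\tau^{-1/2}\sigma'((t-\alpha_J)/\tau)\gtrsim\tau^{-1/2}$.

(c) We first show that

$$\lambda:=\lambda_I(t)\gtrsim\tau\qquad\text{if $I$ is tight and }t\ge\beta_I.\tag{8}$$

Since $W_I>0$, some $j\in I$ satisfies

$$x_j<a_I(t)\le4\min\{\ell_I,t-\beta_I\}^{3/5}\le4\lambda^{9/10}.$$

Also $\delta(t)\le\lambda$, so $|t-t_i|\le\lambda$ for some $i\ge\max I$. Let $k$ be least with $\ell_k\ge100\lambda$. If $k>h$, then (8) is immediate. Otherwise let $J\ni i$ have height $k$. Then $(t-\alpha_J)/\ell_k\in[-0.01,1.01]$ and

$$b_{J,j}(t)\ge\tfrac12\ell_k^{9/10}>4\lambda^{9/10}.$$

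So $J$ is active and $\tau\le\ell_k\lesssim\lambda$. This proves (8).

For a locally Lipschitz function $\kappa$, the composition $\kappa(-\rho\ln u)$ is convex wherever $\kappa'(s)e^{s/\rho}$ is nondecreasing. We check this near $t$ for the functions in (5).

For $b_{J,j}$ with $J$ live, the logarithmic derivative of $\kappa'$ is at least $-2/(\ell_J+|s-\alpha_J|)$. If $t<\beta_I$, then $a_I$ is locally constant and $\Omega_I$ has slope one. If $t\ge\beta_I$, the logarithmic derivative of $\Omega_I'$, and that of $a_I'$ to the right of $\beta_I$, are at least $-2/\lambda_I(s)$ almost everywhere. The only jump of $a_I'$, at $\beta_I$, is upward from zero.

By (a) and (8), the required monotonicity holds for a small absolute $c_0$. The remaining operations in (5) preserve convexity. □

To handle queries of very large norm, we add a variable $\xi\in\mathbb R$ and put

$$g_0(x,\xi)=-\min\{t(x),\xi\}.$$

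Locally, $-g_0$ is the largest $t$ satisfying those of the constraints $F_I\le0$, $t\le\xi$, $t\le t_*$ that are tight at the base point. By Lemma 3.2(b), $g_0$ is locally $O(h\sqrt\tau)$-Lipschitz. By Lemma 3.2(c), the epigraph of $e^{g_0/\rho}$ is locally given by convex inequalities. Hence Lemma 2.4 applies with $L=L_0:=c_1h^2$ for any sufficiently large absolute $c_1$. Let $g$ be the resulting function.

Fix $(x,\xi)$. Let $(y,\zeta)$ be the minimizer in Lemma 2.4, and put

$$t=-g_0(y,\zeta),\qquad(p,\nu)=-\nabla g(x,\xi)=L_0(y-x,\zeta-\xi).$$

From now on, tightness and $\tau$ refer to the admissible pair $(t,y)$. The triple $(t,y,\zeta)$ minimizes $-t+\frac{L_0}2\|(y,\zeta)-(x,\xi)\|^2$ under the constraints $F_I(t,y)\le0$, $t\le\zeta$ and $t\le t_*$. All tight constraints increase in $t$ at a positive rate, so the objective has a nonzero multiplier in Lemma 2.5. We obtain

$$p=\sum_{I\text{ tight}}\nu_Ip^I,\qquad\sum_{I\text{ tight}}\nu_Is_I+\nu+\nu_*=1.\tag{9}$$

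Here $(s_I,-p^I)\in\partial F_I(t,y)$, all multipliers are nonnegative, and $\nu_*=0$ if $t<t_*$. Since $W_I>0$, each $p^I$ dominates coordinatewise the nonnegative unit vector $-\nabla_yW_I$. Consequently

$$p\ge0,\qquad0\le\nu\le1,\qquad\sum\nu_I\lesssim\sqrt\tau,\qquad\sum\nu_I^2\le\|p\|^2\lesssim h^2\tau,\tag{10}$$

with constants independent of $c_1$.

**Lemma 3.3** *Let $c_1$ be a sufficiently large absolute constant. Suppose $0\le m\le M-2$ and $|x_j|<\frac14$ for all $j\ge m$. Then*

$$\|p\|+\nu\gtrsim h^{-2},\qquad p_j=0\quad\text{for }j\ge m+2.$$

*Proof* By (10), $y_j>-\frac14$ for $j\ge m$.

**Claim 1.** $t<t_m+4$.

Otherwise (6) gives $y_m\ge1$ and $t-t_m\lesssim y_m^{5/3}$. Let $k$ be least with $\ell_k\ge\max\{t-t_m,y_m^{5/3}\}$. If $k\le h$, the node $J\ni m$ of height $k$ has $0\le t-\alpha_J\le2\ell_k$ and $b_{J,m}(t)>\ell_k^{9/10}\ge y_m$. Thus $\tau\le\ell_k\lesssim y_m^{5/3}$, and this also holds if $k>h$. For large $c_1$, (10) gives

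$$y_m\le\tfrac14+O\big(hy_m^{5/6}/L_0\big)\le\tfrac14+\tfrac12y_m,$$

a contradiction.

**Claim 2.** $\|p\|+\nu\gtrsim h^{-2}$.

By Claim 1 and (3), $t<t_{m+1}\le t_*$. Since $s_I\lesssim h$, (9) gives $h\sum\nu_I+\nu\gtrsim1$. By Lemma 3.1(d), (10) and the Cauchy–Schwarz inequality, $\sum\nu_I\lesssim h\|p\|$.

**Claim 3.** $p_j=0$ for $j\ge m+2$.

If $j>m$ and $j\in I$, then $t<\beta_I$, so $a_I(t)=-1<y_j$. Thus no $W_I$ depends locally on such a coordinate.

Call $J$ *exposed* if $b_{J,j}(t)\ge y_j$ for some $m<j\le\max J$. Only exposed nodes can contribute to $p_j$ for $j>m$, so we may assume that one exists.

An exposed node has $\sigma((t-\alpha_J)/\ell_J)>-\frac14$, and hence $t>\alpha_J-2\ell_J$. If $\min J>m$, then (3) would give $t>t_m+7$, contrary to Claim 1. So $J$ contains $m$ and $m+1$, and $|t-\alpha_J|\le2\ell_J$. In particular, each height has at most one exposed node.

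Let $\ell$ be the least $\ell_J$ among exposed nodes. Lemma 3.2(a) gives $\tau\lesssim\ell$. By (9) and (10),

$$p_{m+1}\lesssim\sqrt\tau\sum_{\ell_k\ge\ell}\ell_k^{-2/5}\lesssim\ell^{1/10}.$$

For large $c_1$, it follows that $y_{m+1}\le\frac14+\frac14\ell^{1/10}$. If $J$ is exposed and $m+2\le j\le\max J$, then

$$(b_{J,m+1}(t)-y_{m+1})-(b_{J,j}(t)-y_j)\ge\ell_J^{1/10}-\tfrac12-\tfrac14\ell^{1/10}>0.$$

Thus $j$ does not attain the maximum in $\varphi_J$ near $(t,y)$. Hence $p_j=0$. □

**Theorem 3.1** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$ and $\dim H\ge K^4$. For every randomized method there is an $f$ satisfying Conditions 1–3 such that, with probability at least $3/4$, none of the first $cK^{4/5}(\ln K)^{-5}$ queries is a $1$-solution.*

*Proof* Put $R=40\ell_h/\gamma$ and $n=M+\lceil64M^2(R+1)^2\rceil$. Let $U:\mathbb R^M\to H$ have orthonormal columns $u_0,\dots,u_{M-1}$ in a fixed $n$-dimensional subspace. Define

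$$f_U(z)=g(U^*z,\xi(z)),\qquad\xi(z)=R-\frac2\gamma\sqrt{1+\|z\|^2}.$$

**Claim 1.** $\nabla f_U$ is pseudomonotone and $O(h^2)$-Lipschitz. Also $f_U(0)-\min f_U\le\ell_h$, and there is a minimizer of norm $4\ell_h$.

The function $g$ is nonincreasing in $\xi$, and $\xi(z)$ is concave. Lemmas 2.4 and 2.3 therefore give pseudomonotonicity. The Lipschitz bound follows from $0\le\nu\le1$ and the bounded first and second derivatives of $\xi$.

If $t(x)<0$, some node $I$ is tight at $(t(x),x)$, and Lemma 3.1(c) gives $\gamma|t(x)|\le W_I\le\|x\|$. Hence

$$t(x)\ge-\|x\|/\gamma\qquad\text{for all }x.\tag{11}$$

Since $-t_*\le g\le g_0$, we get $f_U(0)\le0$ and $f_U\ge-t_*$. At $x^*=4\ell_h^{3/5}(1,\dots,1)$ every $W_I$ vanishes, so $t(x^*)=t_*$ by Lemma 3.1(c). Finally, $\|Ux^*\|=4\ell_h$ and $\xi(Ux^*)>t_*$. Thus $Ux^*$ is a minimizer.

**Claim 2.** Let $0\le m\le M-2$. Suppose that $\|z\|>R+1$, or that $|\langle u_j,z\rangle|<\frac14$ for all $j\ge m$. Then $\|\nabla f_U(z)\|\gtrsim h^{-2}$. Moreover, $f_U$ is unchanged near $z$ if the columns $u_j$, $j\ge m+2$, are replaced by zero.

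Put $x=U^*z$. If $\|z\|>R+1$, then (11) gives $\xi(z)+1/L_0<t(x)$. Hence $(x,\xi(z)+1/L_0)$ is a local, and so the global, minimizer in Lemma 2.4. Therefore $f_U=-\xi-1/(2L_0)$ near $z$. The same computation applies with zeroed columns, and both assertions follow.

In the other case, Lemma 3.3 gives the independence of the late columns. We have

$$\nabla f_U(z)=-Up+\frac{2\nu z}{\gamma\sqrt{1+\|z\|^2}}.$$

If $\nu=0$, Lemma 3.3 gives the bound. If $\nu>0$, then $\xi(z)\le\zeta=t<\ell_h$, so $\|z\|>18\ell_h$.

All thresholds $a_I$ and $b_{J,j}$ occurring in (5) are below $4\ell_h^{3/5}$. Thus $p_j>0$ implies $x_j\le y_j\le4\ell_h^{3/5}$, and

$$\langle Up,z\rangle\le4\ell_h\|p\|\le\tfrac14\|p\|\|z\|.$$

It follows that $\|\nabla f_U(z)\|\gtrsim\|p\|+\nu\gtrsim h^{-2}$.

**Claim 3.** For some $U$, with probability at least $3/4$, the first $M/2$ queries all have residual $\gtrsim h^{-2}$.

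Fix the random seed and choose the frame $U$ uniformly. Simulate the method, answering query $z_i$, for $0\le i<M/2$, with the columns $u_j$, $j\ge2i+2$, replaced by zero. Then $z_i$ depends only on the columns with $j<2i$.

Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-M$. Chebyshev's inequality gives, for $j\ge2i$,

$$\Pr\big(\|z_i\|\le R+1,\ |\langle u_j,z_i\rangle|\ge\tfrac14\big)\le\frac{16(R+1)^2}{n-M}\le\frac1{4M^2}.$$

With probability at least $3/4$, none of these events occurs. In that case Claim 2, with $m=2i$, shows inductively that the simulated run is the true run and that all its residuals are $\gtrsim h^{-2}$. Averaging over the seed gives a fixed $U$.

Finally, rescale the family $\{f_U\}$ so that its gradients are $1$-Lipschitz and these residuals exceed $1$. The gap becomes $O(h^6\ell_h)$ and the distance becomes $O(h^4\ell_h)$. Choose the largest $h$ for which both bounds are at most $K$. For large $K$ we have $n\le K^4$ and

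$$M=\ell_h^{4/5}\gtrsim K^{4/5}(\ln K)^{-24/5}.$$

This completes the proof. □

**Remark 3.1** Since $\tau\ge1$, a single $\rho>0$ makes $e^{f_U/\rho}$ convex on all of $H$. The hard mappings are therefore positive multiples of monotone gradients, as is the mapping in Problem 1 of [16].

### 3.2 A matching algorithm

Assume Condition 1. The whole computation *halts* as soon as a query is a $1$-solution, so every gradient used below has norm greater than $1$. Write $\hat Ax=Ax/\|Ax\|$. By (2), a *unit step* $x\mapsto x-\hat Ax$ lowers $f$ by at least $\frac12$.

The inner routine either lowers $f$ substantially or improves an outer approximation of a sublevel set.

**Lemma 3.4** *Let $x,v\in H$, $\|\theta\|=1$ and $\chi(z)=\langle\theta,z-v\rangle$. Let $E,d,\Lambda\ge1$ satisfy $\max\{E,d,1+4\|x-v\|\}\le e^\Lambda$. Suppose $\chi(z)\ge0$ whenever $f(z)\le f(x)+E$. Put $m=\lfloor384\Lambda d/\sqrt E\rfloor+1$. Unless the computation halts, $O(m\Lambda)$ queries produce either*

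(i) *a point with value at most $f(x)-E$, or*

(ii) *points $y_0,\dots,y_{m-1}$ such that $\chi>\sqrt E/8$ on $B(v,d)\cap\bigcap_kT_{y_k}$.*

*The points produced lie within $4\sqrt{mE}$ of the convex hull of $\{x\}\cup B(v,d)$.*

*Proof* Put $\eta=\sqrt E/4$, $w=\eta^2/\Lambda$ and

$$\psi=f+\tfrac w2\ln(1+\chi^2/\eta^2).$$

Then $\psi\ge f$, $\psi(x)\le f(x)+\eta^2$, $\|\nabla\psi-A\|\le\eta$, and $\nabla\psi$ is $2$-Lipschitz.

Start from $x_0=x$ and $v_0=v$. For $k<m$, find $y_k\in[x_k,v_k]$ such that, with $g_k=\nabla\psi(y_k)$,

$$\psi(y_k)\le\psi(x_k),\qquad\langle g_k,v_k-y_k\rangle\ge-w/8.\tag{12}$$

If $\psi(v_k)\le\psi(x_k)$, take $y_k=v_k$. Otherwise bisect the segment, keeping $\psi\le\psi(x_k)$ at the left endpoint and $\psi>\psi(x_k)$ at the right one. By the mean value theorem, the left endpoint satisfies (12) after $i$ bisections once $2^{1-i}\|v_k-x_k\|^2\le w/8$.

If $\|Ay_k\|\ge2\sqrt E$, return $y_k-2\sqrt E\,\hat Ay_k$. Otherwise put

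$$x_{k+1}=y_k-\tfrac12g_k,\qquad v_{k+1}=P_{B(v,d)}(v_k-dE^{-1/2}g_k),$$

and return $x_{k+1}$ if it satisfies (i).

By (2), $\psi(x_{k+1})\le\psi(x_k)-\frac14\|g_k\|^2$. Hence $f(y_k)\le f(x)+\eta^2$, and (2) shows that the first kind of return also satisfies (i). Over the iterations that do not return,

$$\sum\|g_k\|^2\le4(E+\eta^2)\le5E.$$

Their steps $\frac12g_k$ have total length at most $\frac12\sqrt{5mE}$, and a returning step has length at most $2\sqrt E$. This proves the distance assertion. It also shows that each bisection uses $O(\Lambda)$ queries.

Suppose that no iteration returns. By (2),

$$f(y_k-\eta\theta)\le f(x)+\tfrac32\eta^2+2\eta\sqrt E<f(x)+E,$$

so $\chi(y_k)\ge\eta$. If (ii) fails at a point $z$, then $\chi(z)\le\eta/2$ and

$$\langle g_k,y_k-z\rangle\ge\frac{w\chi(y_k)\,(\chi(y_k)-\chi(z))}{\eta^2+\chi(y_k)^2}\ge\frac w4.$$

Together with (12) and Lemma 2.2, this gives $mw/8\le3d\sqrt E$, contrary to the choice of $m$. □

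Let $r_*$ be a sufficiently large absolute constant.

**Algorithm 3.1** $\operatorname{Search}(x^0,r,\Gamma)$, for $r\ge r_*$ and $r\le\Gamma\le r^2$.

**Initialization:** Put $N=\lceil r^{4/5}\rceil$, $r'=\lceil r^{2/3}\rceil$, $d=r^{13/15}$ and $\Lambda=3\ln r$. Whenever the current point $x$ satisfies $f(x)\le f(x^0)-\Gamma$, return it.

**Step 1.** Starting from $z_0=x^0$, compute $z_0,\dots,z_{N-1}$ by

$$z_{i+1}=P_{B(x^0,r)}(z_i-rN^{-1/2}\hat Az_i).$$

Let $x$ be one with least value. Choose $i$ uniformly, and put $q=z_i+r\sqrt N\,\hat Az_i$ and $S=T_{z_i}$.

**Step 2.** If $S=\emptyset$ or $\operatorname{dist}(q,S)^2>r^2(N+8)$, return $x$. Otherwise put $v=P_Sq$, $\theta=(v-q)/\|v-q\|$ and $s=f(x)$.

**Step 3.** If $r'<r_*$, update $x$ by $r'$ unit steps. Otherwise repeat the following *round* until a new $x$ is accepted:

- Call $\operatorname{Search}(x,r',r')$, and accept its output if its value is at most $s-r'/2$.
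- Failing that, with probability $(r')^{-1/5}$, make $r'$ unit steps from $x$ and accept the result.

**Step 4.** Apply Lemma 3.4 with $E=s-f(x)$. In case (i), replace $x$ by the new point and repeat Step 4. In case (ii), intersect $S$ with all $T_{y_k}$, replace $x$ by a point of least value among $x,y_0,\dots,y_{m-1}$, and go to Step 2.

**Lemma 3.5** *Algorithm 3.1 makes at most $r^{4/5}(\ln r)^{O(1)}$ queries in expectation. Any output $x^+$ lies in $B(x^0,10\Gamma)$. With probability at least $\frac12$, either the computation halts or*

$$f(x^+)\le\max\Big\{\min_{B(x^0,r)}f,\ f(x^0)-\Gamma\Big\}.\tag{13}$$

*Proof* By Lemma 2.1, $\{f\le s\}\subset S$ at each visit to Step 2. Also $\chi\ge0$ on $S$, since $v=P_Sq$. In Step 4 we have $r'/2\le E<\Gamma$. So Lemma 3.4 applies as long as $1+4\|x-v\|\le r^3$, which Claim 2 verifies inductively.

**Claim 1.** Step 2 is visited $O(r^{4/15})$ times, and Lemma 3.4 is used $O(r^{4/15}\ln r)$ times.

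Initially $\operatorname{dist}(q,S)^2=r^2N$. In case (ii), the next projection $v'$, if it exists, has $\|v'-v\|>d$ or $\chi(v')>r^{1/3}/12$. Since $\|q-v\|\ge r^{7/5}$,

$$\|q-v'\|^2-\|q-v\|^2=2\|q-v\|\chi(v')+\|v'-v\|^2\ge r^{26/15}/6.$$

The total increase before returning is at most $8r^2$, which gives the first bound. Case (i) at least doubles $E$, which gives the second.

**Claim 2.** The current point stays in $B(x^0,10\Gamma)$.

As $z_i=P_{T_{z_i}}q$, we have

$$\|v-z_i\|^2\le\|q-v\|^2-r^2N\le8r^2.$$

Hence $B(v,d)\subset B(x^0,5r)$. By induction on the recursion, Step 3 increases the distance from $x$ to this ball by at most $10r'$. Each use of Lemma 3.4 increases it by at most

$$4\sqrt{mE}\lesssim(\Lambda d\sqrt\Gamma+\Gamma)^{1/2}\lesssim\Gamma^{41/60}\ln r.$$

By Claim 1, the total is $O(r^{14/15}+\Gamma^{19/20}\ln^2r)$. This is at most $5\Gamma$ when $r_*$ is large. It follows that $1+4\|x-v\|\le1+60r^2\le r^3$.

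**Claim 3.** The assertion about (13) holds.

By Lemma 2.1 and weak compactness, $f$ has a minimizer $y^*$ on $B(x^0,r)$. The numbers $\langle\hat Az_i,z_i-y^*\rangle$ are nonnegative. By Lemma 2.2, their mean is at most $r/\sqrt N$. With probability at least $\frac12$ the chosen one is at most $2r/\sqrt N$, and then

$$\|q-y^*\|^2\le r^2N+4r^2+4r^2.$$

In this event, a return in Step 2 forces $y^*\notin S$, and so $f(x)<f(y^*)$. The other kind of return satisfies (13) directly.

**Claim 4.** The cost bound holds.

Step 1 and all uses of Lemma 3.4 cost

$$O(N+r^{4/15}\ln r\cdot r^{8/15}\ln^2r)=O(r^{4/5}\ln^3r).$$

If $r'<r_*$, each Step 3 costs $O(1)$. Otherwise consider one round, conditionally on the past.

If $\min_{B(x,r')}f\le s-r'/2$, then Claim 3 shows that the round accepts or halts with probability at least $\frac12$. If not, $r'$ unit steps from $x$ must halt. In both cases,

$$\mathbb E\big[2\cdot\mathbf 1_{\rm accept}+(r')^{1/5}\mathbf 1_{\rm halt}\big]\ge1.$$

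There are $O(r^{4/15})$ acceptances and at most one halt. Hence the expected number of rounds is $O(r^{4/15})$.

Write the worst-case expected cost as $r^{4/5}\kappa(r)$. Since $r^{4/15}(r')^{4/5}\lesssim r^{4/5}$, we obtain

$$\kappa(r)\lesssim\ln^3r+\kappa(r').$$

The recursion has depth $O(\ln\ln r)$, so $\kappa(r)\le(\ln r)^{O(1)}$. □

**Theorem 3.2** *Let $H$ be any real Hilbert space and let $K$ be sufficiently large. Assume Condition 1 and either Condition 2 or Condition 3. There is a randomized method which, given $K$, queries a $1$-solution within $K^{4/5}(\ln K)^{O(1)}$ queries with probability at least $\frac12$.*

*Proof* By Markov's inequality, it is enough to halt with probability $\frac34$ at the stated expected cost.

Under Condition 3, (2) gives $f(0)-\min f\le K^2/2$. Run $\operatorname{Search}(0,K,K^2)$ twice and query the outputs. An output satisfying (13) is a minimizer, so this case is proved.

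Now assume Condition 2. Call $x$ *$(r,\mu)$-flat* if $f\ge f(x)-\mu r$ on $B(x,r)$. Put

$$J=\lceil\log_2\log_2K\rceil,\qquad Q_j=10^{2^j-1},\qquad r_j=\frac{4\cdot10^JK}{Q_j},\qquad\mu_j=\frac{10^{j-J}}4.$$

Then $r_0=K(\ln K)^{O(1)}$, $r_j=10Q_jr_{j+1}$, and the origin is $(r_0,\mu_0)$-flat.

A *move of radius $r$* from $x$ takes the output of least value among $\lceil\log_2r_0\rceil$ independent calls of $\operatorname{Search}(x,r,r)$. It returns a point violating (13) with probability at most $1/r_0$.

Suppose that $Q_j\le r_0^{1/5}$ and that an $(r_j,\mu_j)$-flat point is known. Then $j<J$ and $r_{j+1}\ge r_0^{3/5}/10\ge r_*$. Make $Q_j$ successive moves of radius $r_{j+1}$ from that point. By Lemma 3.5, they stay within distance $r_j$ of it. Hence the move with the smallest decrease lowers $f$ by at most

$$\mu_jr_j/Q_j=\mu_{j+1}r_{j+1}.$$

Since $\mu_{j+1}<1$, if that move satisfies (13), then its starting point is $(r_{j+1},\mu_{j+1})$-flat. Continue from this starting point.

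At the first $j$ with $Q_j>r_0^{1/5}$, we have $r_j<r_0^{4/5}$ and $\mu_j\le\frac14$. Therefore $\lfloor r_j\rfloor$ unit steps from the flat point must halt.

There are at most $2r_0^{1/5}$ moves, so the probability that one violates (13) is below $\frac14$. Finally, $Q_jr_{j+1}^{4/5}\le r_0^{4/5}$ for each of the at most $J$ stages. Lemma 3.5 now gives the cost bound. □

**Remark 3.2** Section 3.2 uses pseudomonotonicity only through Lemma 2.1. Theorem 3.2 therefore holds for every quasiconvex $f$ with a $1$-Lipschitz gradient, and the exponent $4/5$ is optimal for that class as well.

## 4 Comparison with known bounds

The results concern worst cases in high dimension, so we compare bounds and report no numerical experiments. Table 1 restores $L$ and $\varepsilon$ and omits logarithmic factors. The lower bounds cited for its first row concern deterministic methods.

**Table 1** Queries needed to reach $\|\nabla f(x)\|\le\varepsilon$

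| Mapping $A=\nabla f$ | Initial gap $\Delta$ | Initial distance $D$ |
|---|---|---|
| Monotone [5,11,15] | $(L\Delta)^{1/2}\varepsilon^{-1}$ | $(LD/\varepsilon)^{1/2}$ |
| Pseudomonotone (Theorems 3.1 and 3.2) | $(L\Delta)^{4/5}\varepsilon^{-8/5}$ | $(LD/\varepsilon)^{4/5}$ |
| Arbitrary [4] | $L\Delta\,\varepsilon^{-2}$ | $(LD/\varepsilon)^{2}$ |

Theorem 3.1 places no restriction on how queries are chosen. It therefore applies to the method of [16] with $C=H$, and to every modification by other stepsizes, line searches, inertia or anchoring.

## 5 Conclusions

For unconstrained problems with a Lipschitz gradient in infinite dimensions, replacing monotonicity by pseudomonotonicity raises the complexity from $K^{1/2}$ to $K^{4/5}$ for randomized methods, up to logarithms. The lower bound already holds for positive multiples of monotone mappings.

The matching method uses values of $f$ and knowledge of the problem constants. Its bound counts queries only, and does not include the work of projecting onto the polyhedra $S$. We do not determine the optimal exponent for deterministic methods, which lies between $4/5$ and $1$.

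## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
2. Avriel, M.: r-convex functions. Math. Program. **2**, 309–323 (1972)
3. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points II: first-order methods. Math. Program. **185**, 315–355 (2021)
6. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
7. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
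8. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
9. Hinder, O., Sidford, A., Sohoni, N.: Near-optimal methods for minimizing star-convex functions and beyond. In: Conference on Learning Theory (2020)
10. Karamardian, S., Schaible, S.: Seven kinds of monotone maps. J. Optim. Theory Appl. **66**, 37–46 (1990)
11. Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. **188**, 192–219 (2021)
12. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nesterov, Y.: Minimization methods for nonsmooth convex and quasiconvex functions. Matekon **29**, 519–531 (1984)
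15. Nesterov, Y.: How to make the gradients small. Optima **88**, 10–11 (2012)
16. Thong, D.V., Yang, J., Cho, Y.J., Rassias, Th.M.: Explicit extragradient-like method with adaptive stepsizes for pseudomonotone variational inequalities. Optim. Lett. **15**, 2181–2199 (2021)
17. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
18. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. arXiv:2102.07922 (2021)
19. Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., Lin, Z.: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026)
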